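\documentclass[12pt,a4paper]{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A short proof of a weak convergence result for empirical processes under strong mixing}
\author{Claude}
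\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Mohr's equicontinuity theorem for empirical processes of $\alpha$-mixing triangular arrays indexed by unbounded function classes. The combinatorial induction on mixed moments behind the existing proof is replaced by the identity $x+y=\max(x,y)+\min(x,y)$, applied once to the two ends of an extremal block of observations. The chaining is reduced to two inclusions between sets of functions. The order of the moment no longer has to be an even integer, and the same argument covers the sequential process.
\end{abstract}

\noindent AMS 2010 Classification: Primary 60F05, Secondary 60F17\\
\noindent Keywords: empirical processes, stochastic equicontinuity, moment inequalities, $\alpha$-mixing

\section{Introduction}\label{Introduction}

A uniform central limit theorem (CLT) for an empirical process requires convergence of the finite dimensional distributions and asymptotic equicontinuity. The same is true of the functional version (FCLT), which concerns the sequential process. For dependent observations most of the work lies in the equicontinuity.

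Bracketing conditions for it were found by Ossiander \cite{Oss} in the independent case and by Doukhan, Massart \& Rio \cite{DMR} under $\beta$-mixing. Andrews \& Pollard \cite{AP} treated $\alpha$-mixing arrays and bounded classes, and Ben Hariz \cite{BH} obtained further conditions for stationary sequences. Mohr \cite[Theorem 2.5]{Mohr} extended the theorem of Andrews \& Pollard to unbounded classes and, through a result of Volgushev \& Shao \cite{VS}, deduced a uniform FCLT for stationary data. Scholze \& Steland \cite{SS} removed the stationarity by means of a maximal inequality for nonmeasurable processes. Recently Dedecker, Kroll, Merlev\`ede \& Wendler \cite{DKMW} reached much larger classes, for stationary sequences with a geometric mixing rate.

The proofs in \cite{AP} and \cite{Mohr} rest on a bound for the $Q$-th moment of a sum, obtained by a method that goes back to Doukhan \& Portal \cite{DP}. The $Q$-th power is expanded, the tuples of indices are sorted by the position and size of their largest gap, the tuples of each kind are counted, and an induction on $Q$ collects the terms.

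The aim here is to prove Mohr's theorem without any of these steps. The starting point is that the chaining can be stopped slightly earlier than in \cite{AP,Mohr}, so that a cruder moment bound suffices. This cruder bound has a direct proof. Take the block of consecutive observations whose normalized sum is largest in $L_Q$ and remove a short middle piece. The middle piece and the larger of the two remaining sums account for only a fixed fraction of the norm. What is left is the smaller of two nearly independent sums, and one covariance estimate bounds it. The only moment that is ever expanded is the variance.

Several ingredients are borrowed. Moment inequalities of the form of Lemma \ref{moment} are due to Shao \& Yu \cite{SY}, and the comparison of a sum with two separated halves goes back to Doob \cite[Chapter V]{Doob} and Ibragimov \cite{Ibr}. What appears to be new is the proof by an extremal block and the maximum--minimum splitting. The chaining and the use of representative pairs are in substance those of \cite{AP}. They are written here in terms of sums of sets, which makes nearest-neighbour chains and distances between equivalence classes unnecessary.

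Section \ref{Results} states the results and Section \ref{Applications} gives an example. The proofs are in Section \ref{Proofs}.

\section{A uniform CLT and FCLT}\label{Results}

The setting is that of \cite{Mohr}. The main result is Theorem \ref{main}, and the two limit theorems follow as corollaries.

\subsection{Definitions and notations}

Let $\{X_{n,t}:1\le t\le n,\ n\in\N\}$ be random variables with values in a measurable space $\cX$. Let $\cF$ be a class of measurable real functions on $\cX$, integrable under the law of each $X_{n,t}$. The $L_p$-norm of a random variable is written $\|\cdot\|_p$, outer expectation is written $E^*$, and weak convergence is understood as in \cite{VW}. For measurable $h:\cX\to\R$ put
\[
\rho_p(h):=\sup_{n\in\N}\max_{1\le t\le n}\|h(X_{n,t})\|_p .
\]

\begin{definition}[Empirical process]
For $s\in[0,1]$ let
\[
G_n(s,h):=\frac1{\sqrt n}\sum_{t=1}^{\lfloor ns\rfloor}\bigl(h(X_{n,t})-E[h(X_{n,t})]\bigr),\qquad G_n(h):=G_n(1,h).
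\]
\end{definition}

\begin{definition}[Mixing coefficient]
For $t\in\N$ let $\alpha(t)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $n$, all $1\le k\le n-t$, and all $A\in\sigma(X_{n,j}:j\le k)$ and $B\in\sigma(X_{n,j}:j\ge k+t)$. It is nonincreasing in $t$.
\end{definition}

\begin{definition}[Bracketing number]
For $\ep>0$ let $N(\ep)=N_{[\,]}(\ep,\cF,\rho_2)$ be the least common size of an \emph{approximating class} $\cA\subset\cF$ and a \emph{bounding class} $\cB$ with the following properties: $\rho_2(b)<\ep$ for all $b\in\cB$, and each $\ph\in\cF$ satisfies $|\ph-a|\le b$ for some $a\in\cA$ and $b\in\cB$.
\end{definition}

\subsection{Main results}

\begin{theorem}[Equicontinuity]\label{main}
Let $Q\ge2$ and $\gamma>0$ be real numbers, and put $r:=\frac{2+\gamma}{2}$ and $\theta:=\frac{\gamma}{2+\gamma}=1-\frac1r$. Assume the following.
\begin{enumerate}
\item[\textbf{(A1)}] $\sum_{t=1}^\infty t^{Q-2}\alpha(t)^{\theta}<\infty$.
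\item[\textbf{(A2)}] $\int_0^1x^{-\theta}N(x)^{1/Q}\,dx<\infty$, and for each $\ep>0$ the bounding class $\cB$ can be chosen such that
\begin{equation}\label{eq:bounding}
\sup_{n\in\N}\max_{1\le t\le n}E\bigl[|b(X_{n,t})|^{ir}\bigr]^{1/2}\le\ep
\qquad\text{for } b\in\cB,\ i\in\{2,Q\}.
\end{equation}
\end{enumerate}
Then, with $d(\ph,\psi):=\rho_{Qr}(\ph-\psi)$,
\[
\lim_{\delta\searrow0}\limsup_{n\to\infty}
E^*\Bigl[\sup_{\ph,\psi\in\cF:\,d(\ph,\psi)<\delta}|G_n(\ph)-G_n(\psi)|^Q\Bigr]^{1/Q}=0 .
\]
\end{theorem}

\begin{remark}
Theorem 2.5 of \cite{Mohr} is the case in which $Q$ is an even integer and \eqref{eq:bounding} is assumed for all $i=2,\dots,Q$. The proof below does not use the minimality of $N(\ep)$: any nonincreasing bound on the sizes of $\cA$ and $\cB$ may take its place.
\end{remark}

\begin{corollary}[Uniform CLT]\label{cor1}
Assume \textbf{(A1)} and \textbf{(A2)}. If the finite dimensional distributions of $\{G_n(\ph):\ph\in\cF\}$ converge to those of a centered Gaussian process, then the process converges weakly in $l^\infty(\cF)$ to a tight version of this limit.
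\end{corollary}

\begin{corollary}[Uniform FCLT]\label{cor2}
Assume \textbf{(A1)} and \textbf{(A2)} with $Q>2$, and let $\sup_{\ph\in\cF}\rho_{Qr}(\ph)<\infty$. If the finite dimensional distributions of $\{G_n(s,\ph):s\in[0,1],\ph\in\cF\}$ converge to those of a centered Gaussian process, then the process converges weakly in $l^\infty([0,1]\times\cF)$ to a tight version of this limit.
\end{corollary}

Corollary \ref{cor2} contains the FCLT of \cite{Mohr}. As in \cite{SS}, stationarity is not required.

\section{Applications}\label{Applications}

The changepoint example in \cite[Section 3.2]{Mohr} shows what is gained by allowing real $Q$. Let $X_{n,t}=(Y_t,\xi_t)\in\R\times\R^\ell$ be strictly stationary with $E[|Y_1|^{Qr}]<\infty$, and let
\[
\cF=\bigl\{(y,x)\mapsto yI\{x\le z\}:z\in\R^\ell\bigr\}.
\]
The measure $\nu(A):=E[(1+|Y_1|^{Qr})I\{\xi_1\in A\}]$ is finite. A grid of its marginal quantiles covers the lower orthants by $O(\ep^{-2\ell})$ brackets $A'\subset A''$ with $\nu(A''\setminus A')<\ep^2$. The bounding functions $b(y,x)=|y|I\{x\in A''\setminus A'\}$ satisfy $\rho_2(b)<\ep$ and \eqref{eq:bounding}. By the remark above, the results of Section \ref{Results} apply as soon as \textbf{(A1)} holds and $Q>\ell(2+\gamma)$. For $\ell=1$ one may take $\gamma=1/2$ and $Q=3$, which requires a moment of order $15/4$. Every admissible even $Q$ requires more than four moments.

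\section{Proofs of main results}\label{Proofs}

Fix a number $\kappa$ with
\[
\frac1{2r}<\kappa<\frac12 .
\]
The upper bound is used in the moment inequality and the lower bound at the end of the chaining. The letter $C$ denotes constants that depend only on $Q$, $\gamma$, $\kappa$ and $\alpha(\cdot)$.

\begin{lemma}\label{moment}
Under \textbf{(A1)}, for all $n$ and all measurable $h$ with $\rho_{Qr}(h)<\infty$,
\[
\|G_n(h)\|_Q\le C\bigl(\rho_{2r}(h)+n^{-\kappa(1-2/Q)}\rho_{Qr}(h)\bigr).
\]
In particular, $\|G_n(h)\|_Q\le C\rho_{Qr}(h)$.
\end{lemma}

Mixing enters only through the covariance inequality of Davydov \cite{Dav}. Its proof, which follows Rio \cite{Rio}, is included for completeness.

\begin{lemma}\label{cov}
Let $Y$ be a function of $(X_{n,j})_{j\le k}$ and $Y'$ a function of $(X_{n,j})_{j\ge k+t}$, with $Y\in L_p$ and $Y'\in L_q$, where $1<p,q<\infty$ and $1/p+1/q=1/r$. Then
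\[
|\Cov(Y,Y')|\le 4\theta^{-1}\alpha(t)^\theta\|Y\|_p\|Y'\|_q .
\]
\end{lemma}

\begin{proof}
At the cost of the factor $4$, assume that $Y,Y'\ge0$ and $\|Y\|_p=\|Y'\|_q=1$. The covariance is the integral of $\Cov(I\{Y>x\},I\{Y'>y\})$ over $x,y>0$. By Markov's inequality its modulus is therefore at most
\[
\int_0^\infty\!\!\int_0^\infty\min\bigl(\alpha(t),x^{-p},y^{-q}\bigr)\,dx\,dy
=\int_0^{\alpha(t)}u^{-1/p}u^{-1/q}\,du=\theta^{-1}\alpha(t)^\theta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{moment}]
Put $\sigma:=2\rho_{2r}(h)$ and $\mu:=2\rho_{Qr}(h)$. A \emph{block} is a set $J$ of consecutive integers in $\{1,\dots,n\}$, and its sum is $S_J:=\sum_{t\in J}(h(X_{n,t})-E[h(X_{n,t})])$. Since $\sum_t\alpha(t)^\theta<\infty$, Lemma \ref{cov} with $p=q=2r$ gives the first of the bounds
\begin{equation}\label{eq:basic}
E[S_J^2]\le C|J|\sigma^2,\qquad \|S_J\|_{Qr}\le|J|\mu ,
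\end{equation}
and the second is the triangle inequality. This settles the case $Q=2$.

Let $Q>2$ and $\beta:=\frac12-\kappa(1-\frac2Q)$, so that $\frac1Q<\beta<\frac12$. Fix $\eta\in(0,1)$ so small that $c:=2^{1/Q-\beta}+\eta^\beta<1$. Choose a nonempty block $I$ that maximizes $\|S_I\|_Q/|I|^\beta$, and put $m:=|I|$ and $M:=\|S_I\|_Q<\infty$. Thus
\begin{equation}\label{eq:extremal}
\|S_J\|_Q\le(|J|/m)^\beta M\qquad\text{for every block } J.
\end{equation}

Write $S_I=U+W+V$, where $W$ consists of $\lceil\eta m\rceil$ central terms, and the sums $U$ before it and $V$ after it have at most $m/2$ terms each (possibly none). Then
\begin{equation}\label{eq:split}
|S_I|\le|W|+\max(|U|,|V|)+\min(|U|,|V|).
\end{equation}
Apply \eqref{eq:extremal} to $U$, to $V$, and to $W$ without its last term. This gives
\[
\|W\|_Q\le\eta^\beta M+\mu,\qquad
\|\max(|U|,|V|)\|_Q\le\bigl(\|U\|_Q^Q+\|V\|_Q^Q\bigr)^{1/Q}\le2^{1/Q-\beta}M,
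\]
and hence
\begin{equation}\label{eq:absorb}
(1-c)M\le\mu+\|\min(|U|,|V|)\|_Q .
\end{equation}

Now $\min(|U|,|V|)^Q\le U^2|V|^{Q-2}$. Moreover $\alpha(t)^\theta\le Ct^{1-Q}$, because $\alpha(t)^\theta\sum_{s\le t}s^{Q-2}$ is bounded by the series in \textbf{(A1)}. So Lemma \ref{cov} with $p=Qr/2$ and $q=Qr/(Q-2)$, together with \eqref{eq:basic} and $\|V\|_Q\le M$, yields
\begin{align*}
E\bigl[U^2|V|^{Q-2}\bigr]
&\le E[U^2]\,E\bigl[|V|^{Q-2}\bigr]+C\alpha(\lceil\eta m\rceil)^\theta(m\mu)^Q\\
&\le Cm\bigl(\sigma^2M^{Q-2}+\mu^Q\bigr).
\end{align*}
By \eqref{eq:absorb}, $M^Q\le Cm(\sigma^2M^{Q-2}+\mu^Q)$. Whichever term on the right is larger, it follows that $M\le C(\sigma m^{1/2}+\mu m^{1/Q})$. Finally, \eqref{eq:extremal} and $\frac1Q<\beta<\frac12$ give
\[
\sqrt n\,\|G_n(h)\|_Q\le(n/m)^\beta M\le C\bigl(\sigma n^{1/2}+\mu n^\beta\bigr). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
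For a class $\cH$ of functions put $w(\cH):=E^*[\sup_{h\in\cH}|G_n(h)|^Q]^{1/Q}$. With sums and differences of classes taken elementwise,
\begin{equation}\label{eq:rules}
w(\cH\pm\cH')\le w(\cH)+w(\cH'),\qquad
w(\cH)\le|\cH|^{1/Q}\max_{h\in\cH}\|G_n(h)\|_Q .
\end{equation}
The first rule is Minkowski's inequality for measurable majorants. The second, for finite $\cH$, is the usual bound of a maximum of $Q$-th powers by their sum.

Let $\cA_k$ and $\cB_k$ be the classes given by \textbf{(A2)} for $\ep=2^{-rk}$, with the bounding functions taken nonnegative, and let $N_k:=N(2^{-rk})$. As $N$ is nonincreasing,
\begin{equation}\label{eq:entropy}
\sum_{k\ge0}2^{-k}N_k^{1/Q}\le2\int_0^1N(u^r)^{1/Q}\,du=\frac2r\int_0^1x^{-\theta}N(x)^{1/Q}\,dx<\infty .
\end{equation}
Let $[\cB_k]$ be the set of measurable $h$ with $|h|\le b$ for some $b\in\cB_k$. By \eqref{eq:bounding}, such $h$ satisfy $\rho_{2r}(h)\le2^{-k}$ and $\rho_{Qr}(h)\le2^{-2k/Q}$. Put $K:=\lfloor\kappa\log_2n\rfloor$. Since $n^{-\kappa}\le2^{-k}$ for $k\le K$, Lemma \ref{moment} gives
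\begin{equation}\label{eq:level}
\|G_n(h)\|_Q\le C2^{-k}\qquad\text{for } h\in[\cB_k],\ k\le K .
\end{equation}

\textit{Step 1.} By definition $\cF\subset\cA_k+[\cB_k]$. Since $\cA_{k+1}\subset\cF$, there is a set $\cH_k\subset[\cB_k]$ of at most $N_{k+1}$ functions with $\cA_{k+1}\subset\cA_k+\cH_k$. Hence, for fixed $j$ and all $n$ so large that $K>j$,
\begin{equation}\label{eq:inclusion}
\cF\subset\cA_j+\cR,\qquad\text{where }\cR:=\cH_j+\dots+\cH_{K-1}+[\cB_K].
\end{equation}
If $|h|\le b$, then
\[
|G_n(h)|\le\frac1{\sqrt n}\sum_{t=1}^n\bigl(b(X_{n,t})+E[b(X_{n,t})]\bigr)\le|G_n(b)|+2\sqrt n\,\rho_2(b),
\]
so that $w([\cB_K])\le w(\cB_K)+2\sqrt n\,2^{-rK}$. By \eqref{eq:rules} and \eqref{eq:level},
\begin{equation}\label{eq:remainder}
w(\cR)\le C\sum_{k\ge j}2^{-k}N_k^{1/Q}+Cn^{1/2-r\kappa}.
\end{equation}

\textit{Step 2.} By \eqref{eq:inclusion}, the class $\cD:=\{\ph-\psi:\ph,\psi\in\cF,\ d(\ph,\psi)<\delta\}$ is covered by at most $N_j^2$ translates of $\cR-\cR$. From each translate that meets $\cD$ pick one element of $\cD$, and call the resulting set $\cE$. Then
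\[
\cD\subset\cE+(\cR-\cR)-(\cR-\cR).
\]
Every $h\in\cE$ has $\rho_{Qr}(h)<\delta$. So \eqref{eq:rules}, \eqref{eq:remainder} and Lemma \ref{moment} give
\[
w(\cD)\le w(\cE)+4w(\cR)\le C\Bigl(n^{1/2-r\kappa}+N_j^{2/Q}\delta+\sum_{k\ge j}2^{-k}N_k^{1/Q}\Bigr).
\]
Let $n\to\infty$, then $\delta\searrow0$, then $j\to\infty$. The three terms vanish in turn, the first because $r\kappa>1/2$ and the last by \eqref{eq:entropy}.
\end{proof}

The corollaries use the standard criterion \cite[Theorems 1.5.4 and 1.5.7]{VW}. Processes with bounded paths converge weakly to a tight limit if their finite dimensional distributions converge and they are asymptotically uniformly equicontinuous in probability for a totally bounded semimetric. Here the paths are bounded because $N_0<\infty$.

\begin{proof}[Proof of Corollary \ref{cor1}]
Each $\ph\in\cF$ is within $d$-distance $2^{-2k/Q}$ of $\cA_k$, so $(\cF,d)$ is totally bounded. Equicontinuity in probability follows from Theorem \ref{main} by Markov's inequality.
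\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
For a sum $S$ over a block, let $S^*$ be the largest modulus of its initial partial sums. In place of \eqref{eq:split} one has
\[
S_I^*\le W^*+\max(U^*,|U|+V^*)\le W^*+\max(U^*,V^*)+\min(|U|,V^*).
\]
Given a block $J$, run the proof of Lemma \ref{moment} with $I$ maximizing $\|S_I^*\|_Q/|I|^\beta$ among the nonempty blocks in $J$, and with $M:=\|S_I^*\|_Q$. The variance bound is needed only for $U$, which carries no star in the minimum, and $\|V^*\|_{Qr}\le m\mu$ still holds. The result is
\begin{equation}\label{eq:maximal}
\|S_J^*\|_Q\le C\bigl(\sigma|J|^{1/2}+\mu|J|^\beta\bigr).
\end{equation}
Thus Lemma \ref{moment}, and with it the proof of Theorem \ref{main}, remain valid when $|G_n(h)|$ is replaced by the seminorm $\sup_s|G_n(s,h)|$. Let $w$ now refer to this seminorm. The bound on $w(\cD)$ gives equicontinuity in $\ph$, uniformly in $s$.

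For equicontinuity in $s$, cut $\{1,\dots,n\}$ into at most $\lceil1/\delta\rceil$ blocks $J$ of length $\lceil n\delta\rceil$, the last possibly shorter. An increment with $|s-s'|<\delta$ meets at most two of them, so $|G_n(s,h)-G_n(s',h)|\le4n^{-1/2}\max_JS_J^*$. Apply this to $h\in\cA_j$. By \eqref{eq:inclusion} and \eqref{eq:maximal},
\begin{multline*}
E^*\Bigl[\sup_{|s-s'|<\delta}\,\sup_{\ph\in\cF}|G_n(s,\ph)-G_n(s',\ph)|^Q\Bigr]^{1/Q}\\
\le2w(\cR)+C\bigl(N_j\lceil1/\delta\rceil\bigr)^{1/Q}\bigl(\lceil n\delta\rceil/n\bigr)^{1/2}\sup_{\ph\in\cF}\rho_{Qr}(\ph).
\end{multline*}
By \eqref{eq:remainder} and $Q>2$, this vanishes as $n\to\infty$, $\delta\searrow0$ and $j\to\infty$ in this order. The criterion therefore applies with the totally bounded semimetric $|s-s'|+d(\ph,\psi)$.
\end{proof}

\end{document}
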